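\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}

\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ind}{\mathbf{1}}

\title{Bayesian Analysis of ODE's: Bayes factors that converge faster than the solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the forward map of a Bayesian inverse problem is an ODE, the exact and the numerical model may be compared through their Bayes factor (BF). Capistr\'an, Christen and Donnet showed that the BF tends to 1 at the order of the global error of the solver, and later bounds have the same order. We prove a higher order in problems where lack of smoothness slows the solver down. Suppose that a Runge--Kutta method of classical order $p$ drops to order $r$ because the vector field is only $C^r$ or has thresholds. For a regular prior, and under a nondegeneracy condition, the BF is $1+O(h^{\min(p,2r-1)})$. No such method improves on the exponent $2r-1$ in general, but it becomes $2r$ for unknown change points. The classical fourth order method, which has order two at a kink, gives a BF of order four if kinks are crossed once or at independently varying times. The solver is not modified in any way.
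\end{abstract}

KEYWORDS: Inverse Problems; Bayes factors; Runge--Kutta methods; Order reduction; Weak error.

\section{Introduction}\label{sec:intro}

\subsection{Context and issues}

Inference for an ODE model is nearly always carried out with a numerical solution in place of the exact one. \citet{CCD} proposed to measure the effect of this substitution by the Bayes factor $P_\bY(\by)/P^h_\bY(\by)$, the ratio of the marginal likelihoods of the exact model and of the model with step size $h$. Their main result is that a global solver error $O(h^r)$ gives a BF equal to $1+O(h^r)$, which they write as $1+B(\by)h^r$.

This result has been extended in several ways. \citet{CCM} bound the expected absolute deviation of the BF from 1 by a multiple of $nh^r/\sigma$, for $n$ observations with noise level $\sigma$. \citet{CCDFM} allow infinite dimensional parameters and non Gaussian noise. Comparing the joint laws of parameter and data, as in \citet{SG}, replaces $n$ by $\sqrt n$. There are parallel results for distances between posterior distributions \citep{DS,CDS,LST}. All these arguments pass through a norm of the error in the forward map, so none of them can give an order above that of the solver.

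For smooth equations the order of the solver is in general the right answer. However, many models are not smooth. They contain thresholds, interpolated rate laws or interventions at unknown times. The glucose model in \citet{CCD} is an instance, since insulin production is proportional to $(G/G_b-1)_+$. Runge--Kutta methods lose order on such problems \citep{CS,GHRS}, and \citet{Cres} document the effect of solver error on likelihoods. At a kink the classical fourth order method (RK4) has order two, and the results above only give a BF of order two.

We show that much of the lost order, and often all of it, is recovered in the BF. The error caused by a singularity depends on its position inside a time step. This position oscillates rapidly with the parameter, and the order conditions of the method make the oscillation cancel in the marginal likelihood. Table~\ref{tab} lists the orders obtained for RK4.

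\begin{table}[ht]
\centering
\begin{tabular}{lccl}
\hline
Vector field & Earlier bounds & This paper & \\
\hline
jumps at unknown times & 1 & 2 & Theorem~\ref{th:cp}\\
$C^2$, or with kinks & 2 & 3 & Theorem~\ref{th:main}\\
kinks, one parameter & 2 & 7/2 & Theorem~\ref{th:kink}(ii)\\
one kink, or independent kinks & 2 & 4 & Theorem~\ref{th:kink}(i)\\
$C^3$ & 3 & 4 & Theorem~\ref{th:main}\\
\hline
\end{tabular}
\caption{\label{tab}Order of the BF for RK4, under the hypotheses of the theorem indicated.}
\end{table}

That averages of a numerical error may be smaller than the error itself is familiar in other fields. Examples are negative norm estimates for finite elements \citep{BS} and weak error expansions for stochastic differential equations \citep{TT,BT}. From the latter we borrow the plan of summing local errors and integrating by parts under a nondegeneracy condition. Randomized Runge--Kutta methods obtain cancellation by changing the solver \citep{KW}, and \citet{GHRS} treat kinks by piecewise linearization. Here the solver is the usual deterministic one and the averaging is done by the prior. We know of no earlier result of this kind for Bayes factors.

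\subsection{Notation}

At times $0<t_1<\dots<t_n=T$ we observe
\[
y_i=f(X_\theta(t_i))+\varepsilon_i,\qquad \varepsilon_i\sim_{i.i.d.}\mathcal N(0,\sigma^2),
\]
where
\[
\frac{dX_\theta}{dt}=F(X_\theta,t,\theta),\qquad X_\theta(0)=X_0(\theta).
\]
The maps $f$ and $X_0$ are smooth, which always means $C^\infty$. The parameter $\theta$ has a prior density $\pi$ with compact support $\Theta\subset\R^d$, and the solution is assumed to exist on $[0,T]$ for $\theta\in\Theta$. The noise level is independent of $\theta$ and has an arbitrary prior on $[\sigma_0,\infty)$, $\sigma_0>0$, possibly a point mass. We put $u_+=\max(u,0)$. The space $W^{k,\infty}$ consists of the functions with bounded weak derivatives up to order $k$. For priors it is understood on the whole of $\R^d$.

We use the extended state $z=(x,t,\theta)$ and write $F$ also for the autonomous field $(F,1,0)$. Let $\Phi_t$ be its flow, and let
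\[
Z_\theta(t)=(X_\theta(t),t,\theta),\qquad M_\theta(t,t')=D\Phi_{t-t'}(Z_\theta(t')),
\]
\[
\Gamma=\{Z_\theta(t):\theta\in\Theta,\ 0\le t\le T\}.
\]
The solver is an explicit Runge--Kutta method
\[
Y_l=z+h\sum_{m<l}a_{lm}F(Y_m),\qquad \Psi_h(z)=z+h\sum_l b_lF(Y_l),
\]
with nodes $c_l=\sum_m a_{lm}$ and local error $\delta_h=\Psi_h-\Phi_h$. It has \emph{classical order} $p$, that is, $\delta_h=O(h^{p+1})$ for every smooth field. We consider step sizes $h\to0$ for which all $t_i$ belong to $h\mathbb N$. The numerical solution is $Z^h_\theta$ and its global error is $e_\theta=Z^h_\theta-Z_\theta$.

Let $\bZ_\theta=(Z_\theta(t_i))_{i\le n}$, define $\bZ^h_\theta$ likewise, and let $\ell_\by$ be the likelihood integrated over $\sigma$, regarded as a function of these $n$ states. It is smooth and positive, and
\[
P_\bY(\by)=\int\ell_\by(\bZ_\theta)\pi(\theta)d\theta,\qquad
P^h_\bY(\by)=\int\ell_\by(\bZ^h_\theta)\pi(\theta)d\theta .
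\]

Section~\ref{sec:solvers} describes the admissible vector fields and the error of the solver for a fixed parameter. Section~\ref{sec:weak} studies the local error after integration over the parameter. The results on Bayes factors are in Section~\ref{sec:bf}. Section~\ref{sec:examples} gives examples showing that the exponents are sharp, and Section~\ref{sec:discussion} closes with a discussion.

\section{ODE solvers for non smooth forward models}\label{sec:solvers}

\begin{assum}\label{as:1}
There is an integer $r$, with $2\le r\le p$, such that each point of $\Gamma$ has a neighbourhood, called a chart, in which one of the following holds.
\begin{itemize}
\item[(S)] $F$ is smooth.
\item[(A)] $F(z)=\mathcal F(z,\varphi(g(z)))$, where $\mathcal F$ and $g$ are smooth and $\varphi$ is $C^r$. Both $g$ and $\varphi$ may be vector valued.
\item[(B)] $F=F_0+g_+^{r-1}G$, where $F_0$, $G$ and the scalar function $g$ are smooth and $\nabla g\cdot F\neq0$.
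\end{itemize}
\end{assum}

Every $C^r$ field has the form (A). Form (B) is a threshold that is crossed transversally, and it is a kink when $r=2$.

We fix a finite cover of $\Gamma$ by charts, shrunk so that their data are bounded and the nondegeneracy conditions hold uniformly. To each point of $\Gamma$ we assign a chart containing a ball of fixed radius about it. All estimates below are for small $h$ and are uniform in $\theta\in\Theta$ and in the time variables.

\begin{prop}\label{pr:solver}
Under Assumption~\ref{as:1}, the maps $\Phi_{t-t'}$, $t,t'\in[0,T]$, are bounded in $W^{r,\infty}$ on balls of fixed radius about $Z_\theta(t')$. At grid times $t\le T$ we have $e_\theta(t)=O(h^r)$ and
\begin{align}
e_\theta(t)&=\sum_{0\le jh<t}M_\theta(t,(j+1)h)\,\delta_h(Z^h_\theta(jh))+O(h^{2r})\label{eq:lin1}\\
&=\sum_{0\le jh<t}M_\theta(t,(j+1)h)\,\delta_h(Z_\theta(jh))+O(h^{2r-1}).\label{eq:lin2}
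\end{align}
\end{prop}

\begin{proof}
\emph{The flow.} A $C^r$ field has a $C^r$ flow. Near a zero of $g$ in a chart (B), put $H(\xi,s)=\Phi_s(\xi)$ for $g(\xi)=0$. On one side of $s=0$ this is the flow of $F_0$, and on the other it is the flow of $F_0+g^{r-1}G$. These two smooth maps differ by $O(|s|^r)$, so their derivatives of order less than $r$ agree at $s=0$ and $H\in W^{r,\infty}$. By transversality $H$ has a local inverse in $W^{r,\infty}$, and it conjugates the flow to a translation in $s$. Composing a bounded number of short time flows proves the first claim.

\emph{The local error.} Call step $j$ \emph{critical} if the chart of $Z_\theta(jh)$ has type (B) and $|g(Z_\theta(jh))|\le C_0h$. We take $C_0$ so large that, for the other steps in such a chart, $g$ keeps its sign along the stages and the exact solution started within distance $h$ of $Z_\theta(jh)$, both for $F$ and for $F_0$. Since $|\nabla g\cdot F|$ is bounded below, a passage through a chart contains a bounded number of critical steps. The passages concerned last for a time that is bounded below. Hence the total number of critical steps is bounded.

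We claim that on the ball of radius $h$ about $Z_\theta(jh)$
\begin{equation}\label{eq:local}
|\delta_h|+h\Lip\delta_h\le
\begin{cases}Ch^{r}&\text{if step $j$ is critical,}\\ Ch^{r+1}&\text{otherwise.}\end{cases}
\end{equation}
A step that is not critical only involves a $C^r$ field. Then
\begin{equation}\label{eq:incr}
h^{-1}\delta_h(z)=\sum_lb_lF(Y_l)-\int_0^1F(\Phi_{ch}(z))\,dc
\end{equation}
is $C^r$ in $(z,h)$. Its $h$-derivatives of order less than $r$ vanish at $h=0$. This is true for smooth fields because $r\le p$, and it follows for $C^r$ fields by approximation. Taylor's formula for \eqref{eq:incr} and for its $z$-derivative gives \eqref{eq:local}.

For a critical step put $\mathcal R=g_+^{r-1}G$. Within distance $O(h)$ of $Z_\theta(jh)$ we have $|\mathcal R|+h\Lip\mathcal R\le Ch^{r-1}$. Let a superscript $0$ refer to the field $F_0$. The differences $D_l=Y_l-Y_l^0$ satisfy
\[
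D_l=h\sum_{m<l}a_{lm}\{T_mD_m+\mathcal R(Y_m)\},
\]
where $T_m$, the mean of $DF_0$ between $Y_m^0$ and $Y_m$, is bounded and Lipschitz in $z$. By induction $|D_l|+h\Lip D_l\le Ch^r$. The same bound holds for $\Psi_h-\Psi_h^0$ and, by Gronwall's inequality, for $\Phi_{ch}-\Phi^0_{ch}$, $0\le c\le1$. Since $\delta_h^0$ and its derivative are $O(h^{p+1})$, this proves \eqref{eq:local}.

\emph{The global error.} As $F$ is Lipschitz near $\Gamma$,
\[
|e_\theta((j+1)h)|\le(1+Ch)|e_\theta(jh)|+|\delta_h(Z_\theta(jh))|.
\]
The local errors add up to $O(h^r)$. By induction the numerical solution stays near $\Gamma$ and $e_\theta=O(h^r)$. Now use the usual telescoping sum \citep[Section II.3]{HNW},
\[
e_\theta(t)=\sum_{0\le jh<t}\Big\{\Phi_{t-(j+1)h}\big(\Psi_h(Z^h_\theta(jh))\big)-\Phi_{t-(j+1)h}\big(\Phi_h(Z^h_\theta(jh))\big)\Big\}.
\]
Both arguments lie within $O(h^r)$ of $Z_\theta((j+1)h)$, and $D\Phi$ is Lipschitz. The $j$th term is therefore $\{M_\theta(t,(j+1)h)+O(h^r)\}\delta_h(Z^h_\theta(jh))$, which gives \eqref{eq:lin1}. By \eqref{eq:local} the Lipschitz constants of $\delta_h$ add up to $O(h^{r-1})$, which gives \eqref{eq:lin2}.
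\end{proof}

\section{Error control after integration over the parameter}\label{sec:weak}

Cancellation can only occur if the parameter moves the argument of the non smooth function.

\begin{assum}\label{as:2}
The charts can be chosen so that, in those of types (A) and (B), the derivative of $\theta\mapsto g(Z_\theta(t))$ is surjective.
\end{assum}

For a threshold, this says that the crossing time has a nonzero gradient in $\theta$. The assumption holds automatically for every autonomous $C^r$ system $\dot x=F(x,\eta)$ with unknown initial state, $\theta=(x_0,\eta)$. Indeed, we may take $g(z)=(x,\eta)$, and $\theta\mapsto(X_\theta(t),\eta)$ is a local diffeomorphism.

\begin{prop}\label{pr:weak}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Let $w$ be a vector valued function supported in $\Theta$, with norm $\|w\|<\infty$ in $W^{r-1,\infty}(\R^d)$. For each $t\in[0,T]$ there is a number $\beta$, independent of $h$ and with $|\beta|\le C\|w\|$, such that
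\begin{equation}\label{eq:weak}
\left|\int w(\theta)\cdot\delta_h(Z_\theta(t))\,d\theta-\beta h^{p+1}\right|\le C\|w\|\,(h^{p+2}+h^{2r}).
\end{equation}
\end{prop}

\begin{proof}
Put $\zeta(\theta)=Z_\theta(t)$. It is bounded in $W^{r,\infty}$ by Proposition~\ref{pr:solver}. Using a fixed fine partition of unity, we may suppose that $w$ has compact support in a small ball $U$ which $\zeta$ maps into one chart. For type (S) the result is Taylor's formula.

For the other types we use the following observation. Suppose that $J_\epsilon$ are smooth functions on $[0,h_0]$ converging pointwise to $J$, that each of them is $O(h^p)$, and that uniformly in $\epsilon$ and $h$
\begin{equation}\label{eq:der}
|J_\epsilon^{(m)}(h)|\le C\|w\|,\qquad 1\le m\le 2r-1 .
\end{equation}
If $p\ge2r-1$, Taylor's formula gives $|J(h)|\le C\|w\|h^{2r-1}$. If $p\le 2r-2$, it gives $|J(h)-\beta h^p|\le C\|w\|h^{p+1}$, where $\beta$ is a limit point of $J^{(p)}_\epsilon(0)/p!$. In both cases $hJ(h)$ satisfies the estimate in \eqref{eq:weak}.

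\medskip
\emph{Type (A).} Keeping $\zeta$ fixed, replace $\varphi$ by a mollification $\varphi_\epsilon$ in the field, the stages and the flow. These mollifications are bounded in $C^r$. Let $J_\epsilon(h)$ be the integral against $w$ of the resulting expression \eqref{eq:incr} at $z=\zeta(\theta)$. Only \eqref{eq:der} needs proof.

Consider first $\int w\cdot F_\epsilon(Y_l)\,d\theta$, and put $u_l=g(Y_l)$. Call \emph{coefficient} any function of
\[
h,\quad \zeta,\quad D\zeta,\quad (\varphi_\epsilon(u_l))_l,\quad (D\varphi_\epsilon(u_l))_l
\]
that does not otherwise depend on $\epsilon$ and is smooth near the compact set in which these arguments vary. By induction on $l$, the first derivatives of $Y_l$, $u_l$ and $F_\epsilon(Y_l)$ with respect to $h$ and $\theta$ are coefficients. We assign degrees as follows, and add them in products:
\begin{itemize}
\item a coefficient has degree $0$;
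\item $(\partial^\alpha\varphi_\epsilon)(u_l)$ and $\partial^\alpha\zeta$, for $|\alpha|\ge2$, have degree $|\alpha|-1$;
\item $\partial^\alpha w$ has degree $|\alpha|$.
\end{itemize}
A derivative in $h$ or $\theta$ raises the degree by at most one. A factor of degree at most $r-1$ is bounded uniformly in $\epsilon$, by $\|w\|$ in the case of a derivative of $w$.

For $1\le m\le2r-1$, the function $w\cdot\partial_h^mF_\epsilon(Y_l)$ is a finite sum of products of degree at most $2r-2$. In these products the only factors of positive degree are derivatives of $\varphi_\epsilon$. A product is bounded by $C\|w\|$ unless it has a factor $(\partial^\alpha\varphi_\epsilon)(u)$ of degree $k\ge r$, where $u$ is one of the $u_l$. Its cofactor $\Pi$ then has degree at most $2r-2-k$.

By Assumption~\ref{as:2}, $D_\theta u=Dg(\zeta)D\zeta+O(h)$ is uniformly surjective. So the columns $V_i$ of $(D_\theta u)^\top\{D_\theta u(D_\theta u)^\top\}^{-1}$ are coefficients. For smooth $\chi$ we have $(\partial_i\chi)(u)=V_i\cdot\nabla_\theta[\chi(u)]$, and hence
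\begin{equation}\label{eq:ibp}
\int\Pi\,(\partial_i\chi)(u)\,d\theta=-\int\operatorname{div}(\Pi V_i)\,\chi(u)\,d\theta .
\end{equation}
Apply this identity $k-r+1$ times. The distinguished factor ends with degree $r-1$, and its cofactors with degree at most $(2r-2-k)+(k-r+1)=r-1$. Each application is legitimate, because the cofactor being differentiated has degree at most $r-2$ and so is Lipschitz with compact support. All factors are now bounded, as required.

For the second term of \eqref{eq:incr}, put $\zeta_s=\Phi^\epsilon_s\circ\zeta$. This map is bounded in $W^{r,\infty}$ uniformly in $\epsilon$, it satisfies $D\zeta_s=D\zeta+O(s)$, and
\[
\partial_s^mF_\epsilon(\zeta_s)=\big((F_\epsilon\cdot\nabla)^mF_\epsilon\big)(\zeta_s).
\]
With $\zeta_s$ in place of $\zeta$ and the single argument $u=g(\zeta_s)$, this is a sum of products of degree at most $m-1$. The same argument applies, and \eqref{eq:der} follows.

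\medskip
\emph{Type (B).} Put $\varphi(u)=u_+^{r-1}$. For smooth $\chi$, let $L_h\chi(z)$ be the derivative at $\lambda=0$ of the local error for the field $F_0+\lambda\chi(g)G$. It is smooth in $(z,h)$ and $O(h^{p+1})$. Linearizing the stage equations and the ODE gives
\begin{equation}\label{eq:L}
L_h\chi(z)=h\sum_lA_l(z,h)\,\chi(g(Y_l^0))-h\int_0^1A(z,h,c)\,\chi(g(\Phi^0_{ch}(z)))\,dc ,
\end{equation}
where $A_l$ and $A$ are smooth and do not depend on $\chi$. We define $L_h\varphi$ by this formula and treat $L_h\varphi$ and $\delta_h-L_h\varphi$ separately.

Let $J_\epsilon(h)=h^{-1}\int w\cdot L_h\varphi_\epsilon(\zeta)\,d\theta$. For $m\le 2r-1$, its $m$th derivative is a sum, or an integral over $c$, of terms
\[
\int w\cdot\tilde A(\zeta,h)\,\varphi_\epsilon^{(k)}(u)\,d\theta,\qquad k\le2r-1 .
\]
Here $\tilde A$ is smooth, and $u$ is a smooth function of $(\zeta,h)$ equal to $g(\zeta)$ at $h=0$. If $k<r$, the integrand is bounded by $C\|w\|$. If $k\ge r$, apply \eqref{eq:ibp} $k-r\le r-1$ times. This uses at most $r-1$ derivatives of $w$ and $r$ derivatives of $\zeta$, and bounds the term by
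\[
C\|w\|\int_U|\varphi_\epsilon^{(r)}(u)|\,d\theta .
\]
The last integral is bounded, since $\|\varphi^{(r)}_\epsilon\|_{L^1(\R)}=(r-1)!$ and the derivative of $u$ in some fixed direction is bounded below on the small ball $U$. Thus \eqref{eq:der} holds, and $\int w\cdot L_h\varphi(\zeta)\,d\theta$ satisfies \eqref{eq:weak}.

Where $\pm g(\zeta)>C_0h$, we may replace $\varphi$ by $u^{r-1}$ or by $0$, according to the sign. There
\[
\delta_h-L_h\varphi=h^{p+1}d_\pm(\zeta)+O(h^{p+2})
\]
with smooth $d_\pm$. The remaining set $\{\theta\in U:|g(\zeta)|\le C_0h\}$ has measure $O(h)$. On it, in the notation of the proof of Proposition~\ref{pr:solver}, $D_l=O(h^r)$ and $\Lip\mathcal R=O(h^{r-2})$, so
\[
F(Y_l)-F_0(Y^0_l)=DF_0(Y_l^0)D_l+\mathcal R(Y_l^0)+O(h^{2r-2}).
\]
Hence the $D_l$ solve the linearized stage equations up to $O(h^{2r-1})$. The same argument applies to the flow, and therefore
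\begin{equation}\label{eq:slab}
\delta_h=\delta^0_h+L_h\varphi+O(h^{2r-1})\qquad\text{if }|g(\zeta)|\le C_0h .
\end{equation}
Integrating over the three sets gives
\[
\int w\cdot(\delta_h-L_h\varphi)(\zeta)\,d\theta=h^{p+1}\sum_\pm\int_{\pm g(\zeta)>0}w\cdot d_\pm(\zeta)\,d\theta+O(h^{p+2}+h^{2r})\|w\| ,
\]
which completes the proof.
\end{proof}

\section{Bayes factors between the exact and the numerical model}\label{sec:bf}

\subsection{The general case}

Following \citet{CCM}, we also consider the expected absolute BF
\[
\mathrm{EABF}=\frac12\int\left|\frac{P^h_\bY(\by)}{P_\bY(\by)}-1\right|P_\bY(\by)\,d\by .
\]

\begin{theo}\label{th:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $\pi\in W^{r-1,\infty}$, and put $q=\min(p,2r-1)$.
\begin{itemize}
\item[(i)] For every $\by$,
\[
\frac{P_\bY(\by)}{P_\bY^h(\by)}=1+O(h^q).
\]
\item[(ii)] If $p\le2r-2$, there is a constant $B(\by)$ such that this ratio equals $1+B(\by)h^p+o(h^p)$.
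\item[(iii)] Let $\Lambda=\sqrt n/\sigma_0$. Then $\mathrm{EABF}\le C\Lambda(1+\Lambda)^{r-1}h^q$ for $h\le h_0$. For given $T$, the constants $C$ and $h_0$ do not depend on $n$, the observation times, $\sigma_0$ or the prior of $\sigma$.
\end{itemize}
\end{theo}

\begin{proof}
Fix a closed ball containing $\Gamma$ in its interior, and let $\ell$ be a smooth function of $n$ states in this ball. Let $N_m$ be the supremum of the norm of the multilinear form $D^m\ell$, where $n$-tuples carry the norm $\max_i|z_i|$. Put
\[
E_h=\int\{\ell(\bZ_\theta^h)-\ell(\bZ_\theta)\}\pi(\theta)\,d\theta .
\]
Taylor's formula and \eqref{eq:lin2} give
\begin{align}
E_h&=\int D\ell(\bZ_\theta)\big[(e_\theta(t_i))_i\big]\pi(\theta)\,d\theta+O(N_2h^{2r})\label{eq:taylor}\\
&=\sum_{0\le jh<T}\int w_j(\theta)\cdot\delta_h(Z_\theta(jh))\,d\theta+O(N_1h^{2r-1}+N_2h^{2r}),\label{eq:sum}
\end{align}
where $w_j$ is defined by
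\[
w_j(\theta)\cdot v=\pi(\theta)\,D\ell(\bZ_\theta)\big[(\ind_{jh<t_i}\,M_\theta(t_i,(j+1)h)v)_i\big].
\]
By Proposition~\ref{pr:solver}, $Z_\theta$ and $M_\theta$ are bounded in $W^{r-1,\infty}$ as functions of $\theta$. Hence $\|w_j\|\le C\|\pi\|(N_1+\dots+N_r)$, with $C$ independent of $n$. By Proposition~\ref{pr:weak}, each of the $T/h$ integrals in \eqref{eq:sum} is at most $C\|w_j\|h^{q+1}$ in absolute value. Therefore
\begin{equation}\label{eq:master}
|E_h|\le C\|\pi\|_{W^{r-1,\infty}}(N_1+\dots+N_r)\,h^q .
\end{equation}
Taking $\ell=\ell_\by$ and using $P_\bY(\by)>0$ proves (i).

For (ii), consider for $t,t'\in[0,t_i]$ the functions
\[
\beta_i^h(t,t')=h^{-p-1}\int\pi(\theta)\,\nabla_i\ell_\by(\bZ_\theta)\cdot M_\theta(t_i,t')\,\delta_h(Z_\theta(t))\,d\theta .
\]
They are continuous. Since $p+2\le 2r$, Proposition~\ref{pr:weak} shows that they converge uniformly as $h\to0$, so their limits $\beta_i$ are continuous. By \eqref{eq:sum},
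\[
h^{-p}E_h=\sum_i\sum_{0\le jh<t_i}h\,\beta_i^h(jh,(j+1)h)+O(h)\longrightarrow\sum_i\int_0^{t_i}\beta_i(t,t)\,dt .
\]
Then $B(\by)$ is this limit divided by $-P_\bY(\by)$.

For (iii), note that $2\,\mathrm{EABF}$ is the supremum of $E_h$ over the functions
\[
\ell(z_1,\dots,z_n)=\mathbb E\,\psi(f(x_1)+\varepsilon_1,\dots,f(x_n)+\varepsilon_n),\qquad|\psi|\le1 .
\]
The derivative of $a\mapsto\mathbb E\psi(a+\varepsilon)$ in directions $v_1,\dots,v_m\in\R^n$ is bounded by $C_m\sigma_0^{-m}\prod_k|v_k|_2$. To see this, rotate the $v_k$ into the first $m$ coordinates and differentiate the Gaussian density. Since $|v|_2\le\sqrt n|v|_\infty$, the chain rule gives $N_m\le C(\Lambda+\dots+\Lambda^m)$. Now apply \eqref{eq:master}.
\end{proof}

\begin{coro}\label{co:post}
Under the same hypotheses, the exact and numerical posterior expectations of any function $\gamma(\theta)$ in $W^{r-1,\infty}$ differ by at most $C_\by\|\gamma\|_{W^{r-1,\infty}}h^q$.
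\end{coro}

\begin{proof}
The proof of \eqref{eq:master} does not use that $\pi$ is a probability density. Apply it to $\gamma\pi$ and to $\pi$, and take the ratio.
\end{proof}

Some remarks on these results follow.

\medskip
$\bullet$ Bounds based on the global error reach the classical order only when $r=p$. Theorem~\ref{th:main} reaches it as soon as $r\ge(p+1)/2$, and improves on those bounds whenever $r<p$. For smooth $F$ and $p\ge2$ we may take $r=p$, and (ii) is the expansion stated by \citet{CCD}.

\medskip
$\bullet$ The trivial estimate $|E_h|\le CN_1h^r$ gives the known bound $\mathrm{EABF}\le C\Lambda h^r$. When $q=2r-1$, part (iii) multiplies it by $\{(1+\Lambda)h\}^{r-1}$. The gain thus appears once $h$ is small compared with $\min(1,\sigma_0/\sqrt n)$.

\medskip
$\bullet$ If $r<p$, some gain remains for every prior density on $\Theta$, for instance a uniform one. The assumptions extend to a neighbourhood of $\Theta$, and $|E_h|\le C\|\pi\|_{L^1}h^r$. Approximating $\pi$ in $L^1$ by smooth functions and using \eqref{eq:master} shows that the BF is $1+o(h^r)$.

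\subsection{Fourth order solvers and kinks}

Theorem~\ref{th:main} gives order three for RK4 at a kink. We now identify the terms of order $h^3$ and show when they cancel as well.

\begin{assum}\label{as:3}
The field is a finite sum $F=F_0+\sum_k(g_k)_+G_k$ with smooth $F_0$, $g_k$ and $G_k$. On $\Gamma$, no $g_k$ vanishes at time $0$, no two of them vanish together, and $\nabla g_k\cdot F\ne0$ where $g_k=0$. The successive switching times $\tau_1(\theta)<\tau_2(\theta)<\cdots$ in $(0,T]$, at which some $g_k$ vanishes, have nonzero gradients.
\end{assum}

By transversality the switching times are finite in number, and by the implicit function theorem they extend to smooth functions near each $\theta\in\Theta$. Assumption~\ref{as:3} implies Assumptions~\ref{as:1} and~\ref{as:2} with $r=2$, using only charts (S) and (B).

\begin{theo}\label{th:kink}
Let Assumption~\ref{as:3} hold and let $\pi\in W^{2,\infty}$. Suppose that $p\ge4$ and $0=c_1\le c_2\le\dots\le1$, as for RK4.
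\begin{itemize}
\item[(i)] If at each $\theta\in\Theta$ there is at most one switching time, or the gradients of the switching times are pairwise linearly independent, then $P_\bY(\by)/P^h_\bY(\by)=1+O(h^4)$.
\item[(ii)] If $d=1$ and $(\tau_\mu'/\tau_\nu')'\ne0$ at each $\theta\in\Theta$ for all $\mu\ne\nu$, then $P_\bY(\by)/P^h_\bY(\by)=1+O(h^{7/2})$.
\end{itemize}
\end{theo}

The proof uses the Peano kernels of the quadrature rule underlying the method,
\[
Q_m(s)=\sum_lb_l(c_l-s)_+^m-\int_0^1(c-s)_+^m\,dc,\qquad Q_{m+1}'=-(m+1)Q_m ,
\]
where $u_+^0=\ind_{u>0}$. The rule is exact in degree less than $p$, so $Q_m$ has compact support for $m<p$. The support lies in $[0,1]$ if the nodes do.

\begin{proof}
By a partition of unity we work in a small ball of parameters, on which the $\tau_\mu$ are smooth.

\medskip
\emph{Step 1: one step across a kink.} Near a switching point $\xi$ write $F=F_0+g_+G$. Using $g_+=g+(-g)_+$ if necessary, we may suppose that $\nabla g\cdot F>0$. The one sided Jacobians of $F$ at $\xi$ are $S_0$ and $S_0+S_1$, where $S_0=DF_0(\xi)$ and $S_1=G(\xi)\nabla g(\xi)^\top$. Along the solution through $\xi$,
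\[
F(\Phi_t\xi)=F(\xi)+v_0t+v_1t^2+v\,t_++v_2t_+^2+O(|t|^3),
\]
with vectors that depend smoothly on $\xi$. Start a step at $\Phi_{-sh}\xi$, with $s$ bounded. The stage equations give, by induction on $l$,
\[
Y_l-\Phi_{(c_l-s)h}\xi=h^2\{\rho_lv_0+\kappa_l(s)v\}+O(h^3),
\]
where
\[
\rho_l=\sum_ma_{lm}c_m-\frac{c_l^2}2,\qquad\kappa_l(s)=\sum_ma_{lm}(c_m-s)_+-\int_0^{c_l}(c-s)_+\,dc .
\]
The local error is the sum of the quadrature error $h^2Q_1(s)v+h^3Q_2(s)v_2+O(h^4)$ and of $h\sum_lb_l\{F(Y_l)-F(\Phi_{(c_l-s)h}\xi)\}$. In particular
\begin{equation}\label{eq:k1}
\delta_h(\Phi_{-sh}\xi)=h^2Q_1(s)v+O(h^3).
\end{equation}

Now suppose that $s$ is at distance at least $C_1h$ from $1$ and from all the nodes, with $C_1$ large. Then the segment from $Y_l$ to $\Phi_{(c_l-s)h}\xi$ does not meet the kink. If $s\notin[0,1]$, the whole step lies on one side and the local error is $O(h^5)$. If $s\in[0,1]$, we obtain
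\begin{equation}\label{eq:k2}
\{I-(1-s)h(S_0+S_1)\}\,\delta_h(\Phi_{-sh}\xi)=h^2Q_1(s)v+h^3R(s)+O(h^4),
\end{equation}
where
\begin{align*}
R(s)={}&Q_2(s)v_2-(1-s)Q_1(s)(S_0+S_1)v\\
&+\sum_lb_l(S_0+\ind_{s<c_l}S_1)\{\rho_lv_0+\kappa_l(s)v\}.
\end{align*}
Up to $O(h^2)$, the matrix on the left of \eqref{eq:k2} is the derivative of the flow from the end of the step back to $\xi$.

We claim that $\int_0^1R(s)\,ds=0$. The first two terms have integral zero, because $Q_2=-Q_3'/3$, $Q_1=Q_3''/6$ and $Q_3$ is a $C^2$ function supported in $[0,1]$. The order conditions give
\[
\sum_lb_l\rho_l=\frac16-\frac16=0,\qquad\sum_lb_lc_l\rho_l=\frac18-\frac18=0,
\]
\[
\sum_lb_l\int_0^1\kappa_l(s)\,ds=\frac12\sum_{l,m}b_la_{lm}c_m^2-\frac16\sum_lb_lc_l^3=\frac1{24}-\frac1{24}=0 .
\]
Finally, $\ind_{s<c_l}\kappa_l(s)=\kappa_l(s)$ because the nodes are ordered. This proves the claim.

\medskip
\emph{Step 2: the global error.} Let $s_\mu$ be the fractional part of $\tau_\mu/h$. Let $v^\mu$ and $R^\mu$ be the quantities $v$ and $R$ at $\xi_\mu=Z_\theta(\tau_\mu)$. Steps that are not critical have local error $O(h^5)$. So \eqref{eq:lin2} and \eqref{eq:k1} give, at all grid times,
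\begin{equation}\label{eq:k3}
e_\theta(t)=h^2\sum_{\tau_\mu<t}M_\theta(t,\tau_\mu)\,Q_1(s_\mu)v^\mu+O(h^3).
\end{equation}

For a critical step $j$ near $\tau_\mu$, write $Z^h_\theta(jh)=\Phi_{-\tilde sh}\tilde\xi$ with $g(\tilde\xi)=0$. The inverse of the map $H$ in Proposition~\ref{pr:solver} has a Lipschitz derivative. Hence $\tilde\xi=\xi_\mu+O(h^2)$ and $\tilde s=\tau_\mu/h-j+O(h)$. Moreover, the time needed to reach the kink has gradient $-\nabla g/(\nabla g\cdot F)$ at $\xi_\mu$. For $j=\lfloor\tau_\mu/h\rfloor$, formula \eqref{eq:k3} therefore gives
\[
\tilde s=s_\mu+h\sum_{\nu<\mu}\lambda_{\mu\nu}Q_1(s_\nu)+O(h^2),\qquad
\lambda_{\mu\nu}=-\frac{\nabla g(\xi_\mu)\cdot M_\theta(\tau_\mu,\tau_\nu)v^\nu}{\nabla g(\xi_\mu)\cdot F(\xi_\mu)} .
\]

Let $\mathcal E$ be the set of parameters for which some $s_\mu$ is within $C_2h$ of $1$ or of a node, with $C_2$ large. It has measure $O(h)$, since $\nabla\tau_\mu\ne0$. Outside $\mathcal E$, Step 1 shows that all steps of the numerical solution other than $j=\lfloor\tau_\mu/h\rfloor$ have local error $O(h^5)$. For the remaining steps \eqref{eq:k2} applies at $\tilde s$, and $Q_1$ and $R^\mu$ are polynomials between $s_\mu$ and $\tilde s$. Substituting in \eqref{eq:lin1} we find
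\begin{multline}\label{eq:k4}
e_\theta(t_i)=\sum_{\tau_\mu<t_i}M_\theta(t_i,\tau_\mu)\Big\{h^2Q_1(s_\mu)v^\mu+h^3R^\mu(s_\mu)\\
+h^3\sum_{\nu<\mu}\lambda_{\mu\nu}Q_1'(s_\mu)Q_1(s_\nu)v^\mu\Big\}+O(h^4).
\end{multline}
On $\mathcal E$ the same formula holds with remainder $O(h^3)$, by \eqref{eq:k3}. The remainder is thus $O(h^4)$ in $L^1(d\theta)$.

\medskip
\emph{Step 3: integration.} Insert \eqref{eq:k4} in \eqref{eq:taylor}, with $\ell=\ell_\by$. Both $\bZ_\theta$ and $M_\theta(t_i,\tau_\mu)$ are continuous in $\theta$, and are obtained by composing smooth flows between switching times. They are therefore smooth functions of $\theta$ and of the quantities $(t_k-\tau_\nu(\theta))_+$. It follows that we have to bound a finite number of terms of three kinds,
\[
h^2\!\int_{\tau_\mu<t_i}\!\omega\,Q_1(s_\mu)\,d\theta,\quad
h^3\!\int_{\tau_\mu<t_i}\!\omega\,\chi(s_\mu)\,d\theta,\quad
h^3\!\int_{\tau_\mu<t_i}\!\omega\,Q_1'(s_\mu)Q_1(s_\nu)\,d\theta .
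\]
Here $\omega$ does not depend on $h$, is Lipschitz with compact support, and has second derivatives that are finite measures. The function $\chi$ is bounded and has mean zero on $[0,1]$.

Use $u=\tau_\mu(\theta)$ as a coordinate. Since $t_i$ is a grid time,
\[
\ind_{u<t_i}\,Q_1(s_\mu)=\frac{h^2}6\frac{d^2}{du^2}\sum_{j\in\mathbb Z,\,jh<t_i}Q_3(u/h-j),
\]
and the sum is bounded. Two integrations by parts show that terms of the first kind are $O(h^4)$. Similarly, $\ind_{u<t_i}\chi(s_\mu)$ has a primitive in $u$ of size $O(h)$, so terms of the second kind are $O(h^4)$.

Terms of the third kind are absent if there is only one switching time. If the gradients are independent, use $\tau_\mu$ and $\tau_\nu$ as two of the coordinates and integrate by parts in $\tau_\mu$. As $Q_1'$ has mean zero, these terms are $O(h^4)$. This proves (i).

For (ii), expand $Q_1'$ and $Q_1$ in Fourier series on $[0,1]$. The series converge boundedly and have no constant term, and their coefficients are $O(|m_1|^{-1})$ and $O(|m_2|^{-2})$ respectively. For $m=(m_1,m_2)$ put $\psi=(m_1\tau_\mu+m_2\tau_\nu)/|m|$. These phases are bounded in $C^3$, and the hypothesis gives $|\psi'|+|\psi''|\ge c>0$ uniformly in $m$. The domain thus splits into a bounded number of intervals, on each of which either $|\psi'|\ge c/4$ or $|\psi''|\ge c/4$.

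On intervals of the first type we integrate by parts. On the others we use van der Corput's lemma \citep[Chapter VIII, \S1.2]{Stein}: if $|\psi''|$ is bounded below on an interval, the integral of $\omega e^{i\lambda\psi}$ over it is at most $C\lambda^{-1/2}(\|\omega\|_\infty+\|\omega'\|_{L^1})$ in modulus. Here $\lambda=2\pi|m|/h$. Terms of the third kind are therefore bounded by
\[
Ch^{7/2}\sum_{m_1,m_2\ne0}|m_1|^{-3/2}|m_2|^{-2}=O(h^{7/2}).\qedhere
\]
\end{proof}

\subsection{Unknown change points}

One power of $h$ is lost in \eqref{eq:lin2} because earlier errors displace later singularities. This cannot happen if the switching times are prescribed functions of the parameter. The order is then doubled, and the field may even be discontinuous.

\begin{theo}\label{th:cp}
Let $1\le r\le p$, let $\pi\in W^{r,\infty}$, and let
\[
F(x,t,\theta)=F_0(x,t,\theta)+\sum_{\mu}(t-\tau_\mu(\theta))_+^{r-1}G_\mu(x,t,\theta),
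\]
a finite sum with smooth $F_0$, $G_\mu$ and $\tau_\mu$. Suppose that on $\Theta$ the $\tau_\mu$ are distinct and have nonzero gradients. Then
\[
\frac{P_\bY(\by)}{P_\bY^h(\by)}=1+O(h^{\min(p,2r)}).
\]
\end{theo}

\begin{proof}
We follow the proof of Theorem~\ref{th:main}, with charts (S) and (B) and $g=t-\tau_\mu(\theta)$. The components $t$ and $\theta$ are integrated exactly, also in the stages. So errors occur only in $x$, and only the block $\partial_x\Phi$ of $M_\theta$ is needed. There are three changes.

First, near $\tau_\mu$, the solution with value $x$ at time $\tau_\mu(\theta)$ has the form $\Xi_0+(t-\tau_\mu)_+^r\Xi_1$, with $\Xi_0$ and $\Xi_1$ smooth in $(x,t,\theta)$. By the implicit function theorem, the flow from time $t'$ to time $t$ is locally a smooth function of $x$, $t$, $t'$, $\theta$, $(t-\tau_\mu)_+^r$ and $(t'-\tau_\mu)_+^r$. It is thus smooth in $x$, and both $X_\theta(t)$ and the required block of $M_\theta$ are bounded in $W^{r,\infty}$ as functions of $\theta$. Hence the weights $w_j$ are bounded in $W^{r,\infty}$.

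Second, $F$ is Lipschitz in $x$, and in a critical step the Lipschitz constant of $\mathcal R$ in $x$ is $O(h^{r-1})$. The recursion for $D_l$ then shows that $\delta_h$ and its Lipschitz constant in $x$ are both $O(h^r)$ in critical steps. They are $O(h^{p+1})$ in the other steps. These bounds hold on balls of fixed radius in $x$, since $g$ does not depend on $x$. Consequently $e_\theta=O(h^r)$, and the remainders in \eqref{eq:lin2} and \eqref{eq:slab} improve to $O(h^{2r})$.

Third, the arguments of $\varphi$ in \eqref{eq:L} are now $u=t+ch-\tau_\mu(\theta)$, which are smooth in $\theta$. For $w\in W^{r,\infty}$ we may therefore apply \eqref{eq:ibp} up to $r$ times, and \eqref{eq:der} holds for $m\le2r$. When $r=1$, the convergence $J_\epsilon\to J$ still holds because $\{u=0\}$ is a null set.

The integral in \eqref{eq:weak} is thus $O(h^{p+1}+h^{2r+1})\|w\|_{W^{r,\infty}}$. Summing over the steps in \eqref{eq:sum}, whose remainder is now $O(h^{2r})$, gives the result.
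\end{proof}

\section{Examples}\label{sec:examples}

In the following examples the numerical solution can be written down exactly. We take one observation $y=2$ at $T=1$, with $\sigma=1$, and write $\ell(x)=(2\pi)^{-1/2}e^{-(2-x)^2/2}$. The prior is smooth and supported in $[0.1,0.2]$, the step is $h=1/N$, and $\Delta=\sqrt2/5$. The solver is any explicit Runge--Kutta method with $p>r$. Put
\[
K(s)=\sum_{j\in\mathbb Z}Q_{r-1}(s-j).
\]
For $\tau$ in a compact subset of $(0,1)$ and small $h$, the solver integrates $(t-\tau)_+^{r-1}$ over $[0,1]$ with error exactly $h^rK(\tau/h)$. The periodic function $K$ has mean zero, since $Q_r$ has compact support. It is not constant, since its $r$th derivative equals $\pm(r-1)!$ outside a discrete set.

We shall use that, for bounded $1$-periodic $k$ and compactly supported Lipschitz $\omega$,
\begin{equation}\label{eq:avg}
\int\omega(\theta)k(\theta/h)\,d\theta=\int\omega\int_0^1k+O(h\|k\|_\infty).
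\end{equation}
If $\omega$ is smooth, the remainder is $O(h^m\|k\|_\infty)$ for every $m$. Both facts follow by integration by parts.

\subsection{Two thresholds in resonance}\label{sec:ex1}

For $r\ge2$ consider
\begin{align*}
\dot x_1&=(\theta-t)_+^{r-1},& x_1(0)&=-\theta^r/r,\\
\dot x_2&=(t-\theta-\Delta+x_1)_+^{r-1},& x_2(0)&=0,
\end{align*}
and observe $x_2(1)$. Here $x_1=-(\theta-t)_+^r/r$, and the thresholds are crossed at times $\theta$ and $\theta+\Delta$. So Assumptions~\ref{as:1} and~\ref{as:2} hold.

\begin{prop}\label{pr:sharp}
In this example
\[
\limsup_{h\to0}h^{-(2r-1)}\left|\frac{P_\bY(\by)}{P^h_\bY(\by)}-1\right|>0 .
\]
The error of the forward map in $L^1(\pi)$, and the total variation distance between the exact and numerical posteriors, both lie between two positive multiples of $h^r$.
\end{prop}

\begin{proof}
The exact output is $x(\theta)=(1-\theta-\Delta)^r/r$. We have $(\theta-t)_+^{r-1}=(\theta-t)^{r-1}+(-1)^r(t-\theta)_+^{r-1}$. Hence, shortly after time $\theta$, the numerical first component and its stages take the constant value $\eta=(-1)^rh^rK(\theta/h)$. Until then the second component is zero. The numerical output is therefore
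\[
x^h(\theta)=x(\theta-\eta)+h^rK\big((\theta+\Delta-\eta)/h\big).
\]
Now $\eta/h=O(h^{r-1})$, and $K'$ has bounded variation over a period. The first order expansion of $K$ thus has a remainder $O(h^{2r-2})$ in $L^1(d\theta)$. Since $3r-2\ge2r$, we obtain, in $L^1(d\theta)$,
\begin{multline}\label{eq:ex}
x^h-x=h^r\Big\{K\Big(\frac{\theta+\Delta}h\Big)-(-1)^rx'(\theta)K\Big(\frac\theta h\Big)\Big\}\\
-(-1)^rh^{2r-1}K\Big(\frac\theta h\Big)K'\Big(\frac{\theta+\Delta}h\Big)+O(h^{2r}).
\end{multline}
Let $\omega=\pi\,\ell'(x)$, which is smooth and nonnegative with positive integral. By \eqref{eq:taylor} and \eqref{eq:avg},
\[
P^h_\bY(\by)-P_\bY(\by)=(-1)^{r+1}h^{2r-1}A(N\Delta)\int\omega+O(h^{2r}),
\]
where $A(u)=\int_0^1K(s)K'(s+u)\,ds$. The function $A$ is continuous and periodic. It is not identically zero, since its Fourier coefficients are $2\pi im|\hat K(m)|^2$. The numbers $N\Delta$ are dense modulo 1, and the first claim follows.

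We have $|x'(\theta)|\le0.7$. By \eqref{eq:ex}, the triangle inequality and \eqref{eq:avg},
\[
\int\omega\,|x^h-x|\,d\theta\ge(0.3+o(1))\,h^r\int\omega\int_0^1|K| ,
\]
and likewise with $\pi$ in place of $\omega$. The upper bounds follow from $x^h-x=O(h^r)$. Finally, the $L^1$ distance between the posterior densities is $P_\bY(\by)^{-1}\int\omega|x^h-x|\,d\theta+O(h^{2r-1})$.
\end{proof}

Thus no method improves on the exponent $2r-1$ in Theorem~\ref{th:main}, and that theorem cannot be deduced from a better bound on the solver error. The case $r=2$ also shows that Theorem~\ref{th:kink} needs a condition on pairs of switching times.

\subsection{Three scalar equations}

$\bullet$ For $\dot x=(t-\theta)_+^{r-1}$, $x(0)=0$, $r\ge1$, the error at time 1 is $h^rK(\theta/h)$. By \eqref{eq:avg},
\[
P^h_\bY(\by)-P_\bY(\by)=\frac{h^{2r}}2\int_0^1K^2\int\pi(\theta)\,\ell''(X_\theta(1))\,d\theta+o(h^{2r}),
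\]
and $\ell''(x)>0$ for $x<1$. So the exponents $2r$ in Theorem~\ref{th:cp} and $4$ in Theorem~\ref{th:kink}(i) are optimal.

\medskip
$\bullet$ For $\dot x=(t-\Delta)_+^{r-1}$, $x(0)=\theta$, $r\ge2$, the threshold does not move with the parameter, and
\[
P^h_\bY(\by)-P_\bY(\by)=h^rK(N\Delta)\int\pi(\theta)\,\ell'(X_\theta(1))\,d\theta+O(h^{2r}).
\]
So Assumption~\ref{as:2} cannot be dropped. Since $K(N\Delta)$ has no limit, a global error bound alone does not imply that a constant $B(\by)$ exists.

\medskip
$\bullet$ For $\dot x=\theta x$, $x(0)=1$, RK4 gives $e^\theta\{1-\theta^5h^4/120+O(h^5)\}$ at time 1. As $\ell'(e^\theta)>0$, the BF has order exactly four. So the classical order cannot be exceeded in general.

\section{Discussion}\label{sec:discussion}

We have shown that the order of the Bayes factor can be up to twice the order of the solver. A high order method may therefore be worth its cost for model comparison, and for posterior expectations of regular functions, even when its trajectories converge no faster than those of a low order method. Under the hypotheses of Theorem~\ref{th:main}(ii), the regression of $P^h_\bY(\by)$ on $h^p$ proposed by \citet{CCD} remains asymptotically valid although the solver does not have order $p$.

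The same cancellation calls for care when the BF is used as a diagnostic. In Section~\ref{sec:ex1} the BF is $1+O(h^{2r-1})$, while the posteriors are at total variation distance of exact order $h^r$. The distance of the BF from 1 may thus understate the error in the posterior density.

The right hand side of the glucose model of \citet{CCD} has the form in Assumption~\ref{as:3}, with one unknown parameter. We have not checked the conditions on its switching times, and its Gamma prior would have to be cut off smoothly to fit our setting. We have not shown that the exponent $7/2$, or the power of $\Lambda$ in Theorem~\ref{th:main}(iii), is optimal. Tangential crossings, jumps of the field at state dependent thresholds, priors with unbounded support and adaptive step sizes are not covered by our proofs.

\end{document}
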